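# On the Convergence of Adversarial Training without Concavity: A Sharp FOSC Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The First-Order Stationary Condition (FOSC) measures how well an attack solves the inner maximization of adversarial training. For losses that are strongly concave in the input, a smaller FOSC gives a better convergence guarantee. We ask which FOSC tolerances are compatible with convergence when concavity is dropped, and find that the relation reverses. Suppose the loss is $L$-smooth in the input, and perturbations lie in a $d$-dimensional $\ell_p$ ball of Euclidean radius $r$, with $p\ge2$. Then the critical tolerance is exactly $Lr^2/4$. Above it, an attack with logarithmically many gradient steps meets the tolerance and makes training converge. Below it, every attack with subexponentially many queries can make the training loss grow linearly in the accumulated step size, even if the attack is randomized and has unlimited memory. Exponentially many queries restore convergence, and for $p<2$ the threshold disappears.

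## 1. Introduction

Adversarial training fits a model to perturbed examples (Madry et al., 2018). Write $f_i(\theta,x)$ for the loss of the model $\theta$ on example $i$ under the perturbation $x\in\mathbb R^d$. The goal is to minimize

$$
L_S(\theta)=\frac1n\sum_{i=1}^n\max_{x\in\mathcal X}f_i(\theta,x),\qquad \mathcal X=\{x:\|x\|_p\le\epsilon\}.
$$

An attack handles the *inner maximization*, and the *outer minimization* takes a gradient step at the points the attack returns. Wang et al. (2019) proposed to assess a returned point $\hat x$ by its FOSC value

$$
c(\hat x)=\max_{x\in\mathcal X}\langle x-\hat x,\nabla_xf_i(\theta,\hat x)\rangle .
$$

They proved that if $f_i$ is $\mu$-strongly concave in $x$ and $c(\hat x)\le\delta$ throughout training, then the average of $\mathbb E\|\nabla L_S\|^2$ over $T$ iterations is $O(T^{-1/2}+\delta/\mu)$.

FOSC was designed for nonconcave losses, which this theorem does not cover. For such losses one cannot expect stationarity of $L_S$, because a stationary perturbation may be far from the worst one. One might still expect training to settle somewhere, perhaps after the attack is improved with restarts or a store of past adversarial examples. This suggests the following question.

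*For which tolerances $\delta$ is there an efficient attack with FOSC at most $\delta$ under which training converges?*

Let $r=\max_{x\in\mathcal X}\|x\|_2$, and let $L$ be the smoothness constant of the loss in $x$. For $p\ge2$, the answer changes at

$$
\delta^*=Lr^2/4,
$$

which equals $L\epsilon^2d/4$ for the infinity norm. The results are as follows.

- For $\delta<\delta^*$, every attack with subexponentially many queries has an instance on which training increases the loss at a steady rate. The instance has one example, one parameter and no gradient noise.
- For $\delta>\delta^*$, a quadratically penalized attack meets the tolerance and gives convergence with no error floor. The penalty of Sinha et al. (2018) thus attains the best FOSC available to any efficient convergent attack, including the constant.
- Below the threshold, the query cost of convergence is $e^{\Theta(d)}$. For $p<2$, it is polynomial in $d$ at every fixed tolerance.

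## 2. Related Work

### 2.1. Convergence Guarantees

Madry et al. (2018) motivate the outer step by Danskin's theorem, which requires a global maximizer. Jin et al. (2020) prove convergence when the attack is nearly optimal in value, and Ostrovskii et al. (2021) treat small maximization domains. Gao et al. (2019) allow general attacks, but use the near-linearity of wide networks in their parameters. Keswani et al. (2022) reach a different kind of equilibrium by allowing outer steps to be rejected.

Sinha et al. (2018) make the inner problem strongly concave by subtracting a penalty. The convergence part of Theorem 2 is their argument. What we add there is the FOSC bound and its optimality.

### 2.2. Negative Results

Cycling in min-max optimization is well documented (Hsieh et al., 2021; Letcher, 2021). In adversarial training, alternating best responses can fail to converge (Balcan et al., 2023), and even an exact attack need not give a descent direction (Latorre et al., 2023). These results do not identify which inner accuracies are compatible with convergence.

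The closest query lower bound is due to Bernasconi et al. (2026), following Daskalakis et al. (2021). Finding a stationary point of a smooth min-max problem on $[0,1]^d\times[0,1]^d$ takes $2^{d^{\Omega(1)}}$ queries at inverse-polynomial accuracy. Their theorem covers all algorithms, whereas ours concerns an arbitrary attack followed by a gradient step. For this class we obtain an $e^{\Omega(d)}$ bound at constant accuracy with a single outer variable, and we locate the exact accuracy at which hardness begins.

## 3. Evaluation of the Outer Minimization

### 3.1. Attacks and the Convergence Criterion

Unmarked norms are Euclidean. Training draws a uniformly random mini-batch $\mathcal B$, attacks its examples, and updates

$$
\theta^{t+1}=\theta^t-\eta_t\hat g_t,\qquad 
\hat g_t=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\nabla_\theta f_i(\theta^t,\hat x_i),\qquad\eta_t\ge0 .
$$

An *attack* learns about the loss through queries. A query at $x\in\mathcal X$ returns $f_i$, $\nabla_xf_i$ and $\nabla_\theta f_i$ at $(\theta^t,x)$. The output $\hat x_i$ counts as a query. The attack may use randomness, unlimited computation and everything it saw in earlier iterations. It is a *$\delta$-attack* if every output has FOSC at most $\delta$.

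Let $\bar g_t$ be the expectation of $\hat g_t$ given the previous iterations. We measure convergence by

$$
R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\bar g_t\|^2 .
$$

This criterion asks only that the mean update becomes small. In the strongly concave setting, Theorem 1 and Lemma 2 of Wang et al. (2019) give $R_T=O(T^{-1/2}+\delta/\mu)$.

### 3.2. FOSC View of the Threshold

We first explain the constant informally. On a linear loss of slope $s$ that points to a farthest point of $\mathcal X$, a $\delta$-attack must move at least $r-\delta/s$ along the gradient. Reducing the slope by $ds$ therefore lowers the loss at the returned point by at least $(r-\delta/s)\,ds$.

The slope can then be restored in a slightly different direction, by first raising the loss in a region that the attack does not find. With $L$-smooth losses, the visible cost of doing so is only about $s\,ds/L$. If $\delta<s(r-s/L)$, the two operations together look like progress, although they end at a loss of the original shape. They can be repeated indefinitely. The maximum of $s(r-s/L)$ is $Lr^2/4$.

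## 4. Adversarial Training without Concavity

### 4.1. The Anchored Attack

Given an anchor $z\in\mathcal X$ and a penalty $\lambda>L$, the *anchored attack* starts at $x^0=z$, computes

$$
x^{k+1}=\Pi_{\mathcal X}\big(z+\nabla_xf_i(\theta,x^k)/\lambda\big),\qquad k=0,\dots,K-1, \tag{1}
$$

and returns $x^K$. Here $\Pi_{\mathcal X}$ is the Euclidean projection. This is projected gradient ascent on $f_i(\theta,x)-\frac\lambda2\|x-z\|^2$.

### 4.2. Convergence Analysis

We use three assumptions, with all Lipschitz constants positive.

**Assumption 1.** Each $f_i$ is nonnegative and continuously differentiable. The gradient $\nabla_\theta f_i$ is $L_{\theta\theta}$-Lipschitz in $\theta$ and $L_{\theta x}$-Lipschitz in $x$. The gradient $\nabla_xf_i$ is $L_{x\theta}$-Lipschitz in $\theta$.

These Lipschitz conditions are those of Wang et al. The next assumption replaces their strong concavity.

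**Assumption 2.** Each $\nabla_xf_i$ is $L$-Lipschitz in $x$.

**Assumption 3.** At $x=0$, the mini-batch gradient in $\theta$ has variance at most $\sigma^2$.

**Theorem 1 (below the threshold).** *Let $2\le p\le\infty$ and $0<\delta<\delta^*$. Put*

$$
\omega=1-\sqrt{\delta/\delta^*},\qquad 
\Lambda=\min\{L_{\theta x},L_{x\theta},\sqrt{LL_{\theta\theta}}\},\qquad 
\kappa=\frac{\Lambda r\omega^2}{96}.
$$

*Fix a $\delta$-attack that makes at most $N$ queries in $T$ iterations, and any rule that chooses step sizes from the history. There is a loss $f$ satisfying Assumptions 1–3, with $n=1$, $\theta\in\mathbb R$ and $L_S(0)\le4Lr^2$, for which training from $\theta^0=0$ gives*

$$
\hat g_t\le-\kappa\quad(0\le t<T),\qquad\quad 
\min_{x\in\mathcal X}f(\theta^T,x)\ge\kappa^2\sum_{t<T}\eta_t
$$

*with probability at least $1-2N^2e^{-d\omega^4/128}$. If $2N^2e^{-d\omega^4/128}\le\omega^2/72$, then also $R_T\ge\kappa^2/4$.*

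All proofs are in the appendix. In Theorem 1, the clean and adversarial losses both grow. The updates all have the same sign, so averaging them does not help.

The proof uses the FOSC guarantee only on affine losses. For $p=\infty$ it therefore covers FGSM, and PGD with total step length at least $2\epsilon$, including PGD stopped at FOSC tolerances of at most $\delta$. The conclusion $\hat g_t\le-\kappa$ also holds for heavy-ball momentum and Adam without weight decay. It requires only that $\theta$ does not decrease while all gradients so far are negative.

Write $\sigma_1=\sigma+rL_{\theta x}$.

**Theorem 2 (above the threshold).** *Suppose Assumptions 1–3 hold and $\delta>\delta^*$. Set*

$$
\lambda=\frac{2(\delta+\delta^*)}{r^2},\qquad 
M=L_{\theta\theta}+\frac{L_{\theta x}L_{x\theta}}{\lambda-L},\qquad 
\eta_t=\frac1{2M\sqrt T}.
$$

*Choose $K$ with $(L/\lambda)^K\le\min\big\{\frac1{4T},\frac{\delta-\delta^*}{16(\delta+\delta^*)}\big\}$. Then (1) with $z=0$ is a $\delta$-attack, and*

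$$
R_T\le\frac{4ML_S(\theta^0)+\sigma_1^2}{\sqrt T},\qquad 
\mathbb EL_S(\theta^T)\le L_S(\theta^0)+\delta+\delta^*+\frac{\sigma_1^2}{4M}.
$$

Smaller tolerances can be reached by using many anchors.

**Theorem 3 (any tolerance).** *Suppose Assumptions 1–3 hold and $\delta>0$. Let $Z\subset\mathcal X$ be a finite Euclidean $\nu$-net of $\mathcal X$, where $\nu=\delta/(16Lr)$. There are a step size and a $\delta$-attack using $O(|Z|\log(2|Z|T))$ queries per output such that*

$$
R_T=O\big(\log(2|Z|T)/\sqrt T\big),\qquad \mathbb EL_S(\theta^T)=O(1).
$$

*The implied constants depend only on $\delta$, $r$, $L_S(\theta^0)$ and the constants in the assumptions. One can always take $|Z|\le(1+2r/\nu)^d$. For $1\le p<2$, one can take $|Z|\le(d(1+4r/\nu))^k$ with $k=\lceil(2r/\nu)^{2p/(2-p)}\rceil$.*

Now fix $p$, $r$, $\delta$ and the constants in the assumptions, and consider instances with $L_S(\theta^0)\le4Lr^2$. The three theorems give the total number of queries needed to guarantee that $R_T$ is below a small fixed constant.

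| Norm | Tolerance | Queries as $d\to\infty$ |
|---|---|---|
| $2\le p\le\infty$ | $\delta>Lr^2/4$ | $O(1)$ |
| $2\le p\le\infty$ | $0<\delta<Lr^2/4$ | $e^{\Theta(d)}$ |
| $1\le p<2$ | any $\delta>0$ | $d^{O(1)}$ |

The threshold can also be computed when input gradients are bounded.

**Corollary 1.** *Let $p\ge2$, and assume in addition that $\|\nabla_xf_i\|\le G$. Then the first two rows of the table hold with $Lr^2/4$ replaced by*

$$
\delta^*(G)=\max_{0\le s\le G}s(r-s/L).
$$

As $L\to\infty$, this tends to $Gr$, a tolerance that the unperturbed example already meets.

### 4.3. Relation to Danskin's Theorem

Theorem 1 needs high dimension because it covers all attacks. For common attacks, a simpler argument works in every dimension. Call an attack *scale-free* if its output distribution depends only on the current function $\varphi=f(\theta,\cdot)$, and is unchanged when $\varphi$ is replaced by $s\varphi+C$ with $s>0$. Define $\operatorname{gap}(\varphi)=\max_{\mathcal X}\varphi-\mathbb E\varphi(\hat x)$.

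**Theorem 4.** *Suppose a scale-free attack has gap at most $\delta$ on all quadratics with Hessian $-LI$, and gap greater than $\delta$ on some $L$-smooth function. Then there are $\kappa>0$ and a loss satisfying Assumptions 1–3, with $n=1$ and $\theta\in\mathbb R$, such that training from $\theta^0=0$ with any deterministic step sizes satisfies*

$$
\mathbb E\min_{x\in\mathcal X}f(\theta^T,x)\ge\kappa^2\sum_{t<T}\eta_t\qquad\text{for every }T.
$$

On concave functions, FOSC bounds the gap. Theorem 4 is therefore a converse to the usual appeal to Danskin's theorem: a scale-free $\delta$-attack that never causes divergence must solve every $L$-smooth inner problem globally, up to expected error $\delta$. The argument is analogous to results on implementable choice rules in mechanism design (Rochet, 1987; Nisan and Ronen, 2007).

For example, take $d=1$ and ten steps of sign-gradient PGD with step size $\epsilon/4$ and a uniform random start. On a quadratic with Hessian $-L$, it ends at the maximizer or within $\epsilon/4$ of the vertex, so its gap is at most $L\epsilon^2/32$. On $L(x+\epsilon/2)^2/2$, it ends at the wrong endpoint with probability $1/4$, and its gap is $L\epsilon^2/4$. Hence Theorem 4 applies.

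## 5. Discussion and Conclusion

Under strong concavity, lowering the FOSC tolerance improves the outer guarantee. Under smoothness alone and for $p\ge2$, lowering it past $Lr^2/4$ rules out any efficient guarantee. A convergence proof for accurate attacks must therefore use further structure of the model.

These are worst-case statements. They do not explain the empirical benefit of weak early attacks reported by Wang et al. The positive results give stationarity of a penalized objective, rather than of $L_S$. Theorem 1 does not cover attacks that inspect the network's weights, query outside $\mathcal X$, or look ahead in $\theta$. The boundary case $\delta=\delta^*$ and the optimal dependence on $\omega$ remain open.

## Appendix A. Proof of Theorem 1

The proof rests on three lemmas. Hiding a random direction from an oracle is a classical technique (Nemirovski and Yudin, 1983). Here we hide a sequence of correlated directions, and the correlation gives the exact constant.

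Given functions $\varphi_0,\varphi_1,\dots$ on $\mathcal X$ and a length $P>0$, put $\Delta_j=\varphi_{j+1}-\varphi_j$ and $\chi(t)=3t^2-2t^3$. Define $F(\theta,x)=\varphi_0(x)$ for $\theta\le0$, and

$$
F(\theta,x)=\varphi_j(x)+\chi(\theta/P-j)\Delta_j(x)\qquad\text{for }jP\le\theta\le(j+1)P. \tag{2}
$$

**Lemma 1.** *Suppose every $\varphi_j$ has an $L$-Lipschitz gradient, $|\Delta_j|\le A_0$ and $\|\nabla\Delta_j\|\le A_1$. Then $F$ is $C^1$ and satisfies Assumption 2. It satisfies the Lipschitz conditions of Assumption 1 with constants $6A_0/P^2$, $3A_1/(2P)$ and $3A_1/(2P)$.*

*Proof.* Each $F(\theta,\cdot)$ is a convex combination of two of the $\varphi_j$. On the $j$-th interval,

$$
\partial_\theta F=P^{-1}\chi'(\theta/P-j)\Delta_j(x). \tag{3}
$$

The claims follow from $\chi'(0)=\chi'(1)=0$ and the bounds $0\le\chi'\le3/2$ and $|\chi''|\le6$ on $[0,1]$. ∎

**Parameters.** Take any slopes $0<a<b$ with $a+b\le Lr$ such that

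$$
D=(b-a)(r-\delta/a)\qquad\text{satisfies}\qquad \zeta:=D-\frac{b^2-a^2}{2L}>0. \tag{4}
$$

Define $\omega>0$ by $\zeta=Lr^2\omega^2/2$. For Theorem 1, choose $a=\sqrt{L\delta}$ and $b=Lr-a$. Then $D=(b-a)b/L$ and $\zeta=(b-a)^2/(2L)$, so $\omega=1-\sqrt{\delta/\delta^*}$ as stated. Set

$$
h=\frac\zeta4,\qquad w=\frac{b^2-a^2}{L}+2h,\qquad H=h+\frac w2=D-\frac\zeta2,\qquad P=\frac{4Lr}\Lambda .
$$

Then $\kappa=\zeta/(12P)$, $0<H<D\le Lr^2$ and $\zeta\le Lr^2$.

**Random directions.** Let $V=\{\pm d^{-1/2}\}^d$. Since $p\ge2$, we have $r=\epsilon d^{1/2-1/p}$ and $rV\subset\mathcal X$. Hence

$$
\max_{x\in\mathcal X}\langle v,x\rangle=r\qquad(v\in V). \tag{5}
$$

Fix $v_0\in V$. Given $v_0,\dots,v_k$, form $v'$ by flipping each sign of $v_k$ independently with probability $(1-a/b)/2$. The vector $u=bv'-av_k$ has independent mean-zero coordinates, each in an interval of length $2b/\sqrt d$. For fixed $y$ with $\|y\|\le r$, Hoeffding's inequality and $b\le Lr$ give

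$$
\Pr(\langle u,y\rangle>h)\le\exp\Big(-\frac{dh^2}{2b^2r^2}\Big)\le\xi:=e^{-d\omega^4/128}. \tag{6}
$$

We have $\|u\|^2=b^2-a^2-2a\langle u,v_k\rangle$. Applying (6) to $y=-av_k/L$ shows that $\|u\|^2\le Lw$ with probability at least $1-\xi$. This event always has positive probability, since it contains $v'=v_k$.

Draw $v_{k+1}$ from the law of $v'$ conditioned on this event, and put $u_k=bv_{k+1}-av_k$. Then $\|u_k\|^2\le Lw$ always. For every fixed $x\in\mathcal X$,

$$
\Pr\big(\langle u_k,x\rangle>h\mid v_0,\dots,v_k\big)\le2\xi . \tag{7}
$$

Indeed, this follows from (6) if $\xi\le1/2$ and is trivial otherwise.

**The loss.** Let $\psi$ be the smoothed ReLU that equals $0$ for $t\le0$, $t^2/(2w)$ for $0\le t\le w$, and $t-w/2$ for $t\ge w$. It satisfies $t-w/2\le\psi(t)\le\max\{t,0\}$. Its derivative lies in $[0,1]$ and is $1/w$-Lipschitz. Put $\psi_k(x)=\psi(\langle u_k,x\rangle-h)$ and

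$$
\begin{aligned}
\varphi_{3k}(x)&=a\langle v_k,x\rangle+k\zeta/2,\\
\varphi_{3k+1}(x)&=a\langle v_k,x\rangle+\psi_k(x)+k\zeta/2,\\
\varphi_{3k+2}(x)&=b\langle v_{k+1},x\rangle-H+k\zeta/2 .
\end{aligned}
$$

With $F$ as in (2), define

$$
f(\theta,x)=F(\theta,x)-\kappa\theta+3Lr^2 .
$$

Let $I_k=[3kP,(3k+1)P]$. Call $(\theta,x)$ a *hit* if, for some $k$, both $\theta\in I_k$ and $\langle u_k,x\rangle>h$.

**Lemma 2.** *For every realization of the directions:*

1. *The loss $f$ satisfies Assumptions 1–3, and $\|\nabla_xf\|\le b$.*
2. *We have $f(\theta,x)\ge\kappa|\theta|$ and $L_S(0)\le4Lr^2$.*
3. *If $x$ has FOSC at most $\delta$ at $\theta$, then $\partial_\theta f(\theta,x)\le-\kappa$ unless $(\theta,x)$ is a hit. At a hit, $\partial_\theta f(\theta,x)\le-\kappa+3\Lambda r/8$.*

*Proof.* The increments are

$$
\begin{aligned}
\Delta_{3k}(x)&=\psi_k(x),\\
\Delta_{3k+1}(x)&=\langle u_k,x\rangle-\psi_k(x)-H,\\
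\Delta_{3k+2}(x)&=(b-a)\big(r-\delta/a-\langle v_{k+1},x\rangle\big).
\end{aligned}
$$

For part 1, the gradient of $\psi_k$ is Lipschitz with constant $\|u_k\|^2/w\le L$. Since $\|u_k\|\le a+b\le Lr$, Lemma 1 applies with $A_0=2Lr^2$ and $A_1=Lr$. It gives the constants $3\Lambda^2/(4L)\le L_{\theta\theta}$ and $3\Lambda/8\le\min\{L_{\theta x},L_{x\theta}\}$. Every input gradient is a convex combination of vectors $av_k$ and $bv_k$, so it has norm at most $b$. With one example there is no sampling variance. Nonnegativity follows from part 2.

For part 2, let $3kP\le\theta\le3(k+1)P$. The four functions $\varphi_{3k},\dots,\varphi_{3k+3}$ are all at least $k\zeta/2-2Lr^2$, while $2\kappa\theta\le(k+1)\zeta/2$. Thus $F\ge2\kappa\theta-3Lr^2$, which gives $f\ge\kappa\theta$. For $\theta\le0$, and for the bound on $L_S(0)$, use $|\varphi_0|\le Lr^2$.

For part 3, the case $\theta\le0$ is immediate. Otherwise, by (3), it suffices to bound the relevant increment.

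- Away from hits, $\Delta_{3k}(x)=0$. At a hit, $\Delta_{3k}(x)\le Lr^2$, so $\partial_\theta F\le3\Lambda r/8$.
- The inequality $\psi(t)\ge t-w/2$ gives $\Delta_{3k+1}\le0$ everywhere.
- On the third interval, $f(\theta,\cdot)$ is affine with gradient $sv_{k+1}$ for some $s\in[a,b]$. By (5), the FOSC value of $x$ is $s(r-\langle v_{k+1},x\rangle)$. Hence $r-\langle v_{k+1},x\rangle\le\delta/a$, and $\Delta_{3k+2}(x)\le0$. ∎

**Lemma 3.** *The probability that some query during training is a hit is at most $2N^2\xi$.*

*Proof.* Fix the internal randomness of the attack and of the step-size rule. By Lemma 2, $\theta^t$ is nondecreasing until the first hit.

Let $E_k$ be the event that the run makes a query with $\theta\in I_k$ and that no hit precedes the first such query. On $E_k$, all preceding queries have $\theta<3kP$. Their answers, and whether they are hits, depend only on $v_0,\dots,v_k$. Thus $E_k$, and the history up to this point, are determined by $v_0,\dots,v_k$.

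Condition on values of these directions for which $E_k$ holds. Simulate the run while $\theta\in I_k$, for at most $N$ queries, answering as though $\psi_k$ were zero. This produces a list of at most $N$ points that does not depend on $v_{k+1}$.

At a query that is not a hit, $\psi_k$ and its gradient vanish, so the true and simulated answers agree. Therefore, if the first hit occurs in $I_k$, it occurs at a point of the list. By (7), the probability that the first hit occurs in $I_k$ is at most $2N\xi\Pr(E_k)$.

At most $N$ of the events $E_k$ hold in any run. Summing over $k$ proves the lemma. ∎

*Proof of Theorem 1.* By Lemma 3 and averaging, there is a fixed sequence of directions for which a hit has probability at most $2N^2\xi$. Use the corresponding loss. If no hit occurs, Lemma 2 gives $\hat g_t\le-\kappa$ for all $t<T$. Then $\theta^T\ge\kappa\sum_t\eta_t$, and $f(\theta^T,x)\ge\kappa^2\sum_t\eta_t$ for every $x$.

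If $2N^2\xi\le\omega^2/72$, part 3 of Lemma 2 also gives

$$
\mathbb E\hat g_t\le-\kappa+\frac{3\Lambda r}8\cdot\frac{\omega^2}{72}=-\frac\kappa2 .
$$

By Jensen's inequality, $\mathbb E\bar g_t^2\ge\kappa^2/4$ for every $t<T$. ∎

## Appendix B. Proofs of Theorems 2 and 3 and Corollary 1

The next two lemmas follow the approach of Sinha et al. (2018). Fix an example and omit its index. For $z\in\mathcal X$ and $\lambda>L$, let

$$
J_z(\theta,x)=f(\theta,x)-\tfrac\lambda2\|x-z\|^2,\qquad \Phi_z(\theta)=\max_{x\in\mathcal X}J_z(\theta,x)\ge f(\theta,z)\ge0 .
$$

Since $J_z$ is strongly concave in $x$, it has a unique maximizer $x_z(\theta)$. Put $q=L/\lambda$ and $e_K=4\lambda r^2q^K$.

**Lemma 4.** *The gradient $\nabla\Phi_z=\nabla_\theta f(\theta,x_z)$ is Lipschitz with constant $L_{\theta\theta}+L_{\theta x}L_{x\theta}/(\lambda-L)$. For $K\ge1$, the output of (1) satisfies*

$$
\|x^K-x_z\|\le2rq^K,\qquad J_z(\theta,x^K)\ge\Phi_z(\theta)-e_K,
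$$

$$
c(x^K)\le\lambda\max_{x\in\mathcal X}\langle x^K-z,x-x^K\rangle+e_K. \tag{8}
$$

*Proof.* The map in (1) is a $q$-contraction with fixed point $x_z$. Hence $\|x^K-x_z\|\le2rq^K$ and $\|x^K-x^{K-1}\|\le2rq^{K-1}$. Comparing the fixed-point equations at $\theta$ and $\theta'$ gives

$$
\|x_z(\theta)-x_z(\theta')\|\le\frac{L_{x\theta}}{\lambda-L}\|\theta-\theta'\| .
$$

Danskin's theorem for a unique maximizer gives the formula for $\nabla\Phi_z$, and its Lipschitz constant follows.

For all $x\in\mathcal X$, the projection in (1) satisfies

$$
\langle\nabla_xf(\theta,x^{K-1})-\lambda(x^K-z),\,x-x^K\rangle\le0 .
$$

Replacing $x^{K-1}$ by $x^K$ changes the left side by at most $2rL\|x^K-x^{K-1}\|\le e_K$. Thus $\langle\nabla_xJ_z(\theta,x^K),x-x^K\rangle\le e_K$. Rearranging gives (8), and concavity gives the bound on $J_z$. ∎

**Lemma 5.** *Let $\Phi\ge0$ have an $M$-Lipschitz gradient. Suppose $\|\bar g_t-\nabla\Phi(\theta^t)\|\le\beta:=\sigma_1/(2T)$ and $\eta_t=\eta=1/(2M\sqrt T)$. Then*

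$$
R_T\le\frac{4M\Phi(\theta^0)+\sigma_1^2}{\sqrt T},\qquad \mathbb E\Phi(\theta^T)\le\Phi(\theta^0)+\frac{\sigma_1^2}{4M}.
$$

*Proof.* The vector $\hat g_t$ is within $rL_{\theta x}$ of the mini-batch gradient at $x=0$. Its conditional variance is therefore at most $\sigma_1^2$. Also $\langle\nabla\Phi(\theta^t),\bar g_t\rangle\ge\frac34\|\bar g_t\|^2-\beta^2$. Smoothness and $M\eta\le1/2$ give

$$
\mathbb E\Phi(\theta^{t+1})\le\mathbb E\Phi(\theta^t)-\frac\eta2\mathbb E\|\bar g_t\|^2+\eta\beta^2+\frac{M\eta^2\sigma_1^2}2 .
$$

Summing over $t$ yields

$$
\mathbb E\Phi(\theta^T)+\frac{\sqrt T}{4M}R_T\le\Phi(\theta^0)+\frac{\sigma_1^2}{4M},
$$

which implies both claims. ∎

*Proof of Theorem 2.* With $z=0$, inequality (8) gives

$$
c(x^K)\le\lambda\|x^K\|(r-\|x^K\|)+e_K\le\frac{\lambda r^2}4+e_K. \tag{9}
$$

The right side equals $(\delta+\delta^*)/2+8(\delta+\delta^*)q^K$, which is at most $\delta$.

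Let $\Phi$ be the average of $\Phi_0$ over the examples. Then $0\le\Phi\le L_S\le\Phi+\lambda r^2/2$, and $\lambda r^2/2=\delta+\delta^*$. By Lemma 4, $\nabla\Phi$ is $M$-Lipschitz and

$$
\|\bar g_t-\nabla\Phi(\theta^t)\|\le2rL_{\theta x}q^K\le\sigma_1/(2T).
$$

Lemma 5 now gives both bounds. ∎

*Proof of Theorem 3.* We combine the anchors by log-sum-exp smoothing (Nesterov, 2005). Take $\lambda=2L$ and $\tau=2L\nu^2/\log(12|Z|T)$. Choose the least $K$ with

$$
2^{-K}\le\frac1{12T},\qquad e_K\le\min\Big\{\frac\delta2,\ L\nu^2,\ \frac\tau{12T}\Big\}.
$$

Then $K=O(\log(2|Z|T))$.

**The attack.** Run (1) from each $z\in Z$. Call its output $y_z$, and put $W_z=J_z(\theta,y_z)$. Call $z$ *good* if $\|y_z-z\|\le2\nu$. Sample a good anchor with probability proportional to $e^{W_z/\tau}$, and return $y_z$. By (8), the output has FOSC at most $8Lr\nu+e_K\le\delta$.

If $z$ is not good, choose $z'\in Z$ within $\nu$ of $y_z$. Then

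$$
W_{z'}\ge\Phi_{z'}-e_K\ge J_{z'}(\theta,y_z)-e_K\ge W_z+2L\nu^2. \tag{10}
$$

In particular, an anchor maximizing $W_z$ is good, so the attack is well defined.

**The objective.** Put $\Phi=\tau\log\sum_ze^{\Phi_z/\tau}\ge0$. The net property and the choice of $\tau$ give

$$
\max_xf-L\nu^2\le\Phi\le\max_xf+2L\nu^2. \tag{11}
$$

Its gradient is $\sum_z\pi_z\nabla\Phi_z$, where $\pi_z\propto e^{\Phi_z/\tau}$. This gradient is locally Lipschitz, and almost everywhere

$$
\nabla^2\Phi=\sum_z\pi_z\nabla^2\Phi_z+\tau^{-1}\operatorname{Cov}_\pi(\nabla\Phi_z).
$$

Every $\nabla\Phi_z$ is within $rL_{\theta x}$ of $\nabla_\theta f(\theta,0)$. Hence $\nabla\Phi$ is Lipschitz with constant

$$
M=L_{\theta\theta}+L_{\theta x}L_{x\theta}/L+r^2L_{\theta x}^2/\tau=O(\log(2|Z|T)).
$$

**The bias.** Since $0\le\Phi_z-W_z\le e_K$, replacing $\Phi_z$ by $W_z$ changes $\pi$ by at most $e_K/\tau\le1/(12T)$ in total variation. By (10), discarding the anchors that are not good changes it by at most a further $|Z|e^{-2L\nu^2/\tau}=1/(12T)$. The expected gradient at the output therefore differs from $\nabla\Phi$ by at most

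$$
2rL_{\theta x}\Big(\frac1{6T}+2^{-K}\Big)\le\frac{\sigma_1}{2T}.
$$

Average $\Phi$ over the examples. Lemma 5 and (11) give the stated bounds.

**The nets.** By volume comparison, a maximal $\nu$-separated subset of $\mathcal X$ has at most $(1+2r/\nu)^d$ points. Now let $p<2$, so that $r=\epsilon$. Outside the $k$ largest coordinates of any $x\in\mathcal X$, every coordinate has magnitude at most $rk^{-1/p}$. These remaining coordinates have squared norm at most

$$
(rk^{-1/p})^{2-p}r^p=r^2k^{1-2/p}\le\nu^2/4 .
$$

Take a $\nu/2$-net in each coordinate section of $\mathcal X$ of dimension $\min\{k,d\}$. Their union is a $\nu$-net with at most $d^k(1+4r/\nu)^k$ points. ∎

*Proof of Corollary 1.* If $\delta<\delta^*(G)$, choose $0<a<\min\{G,Lr/2\}$ with $a(r-a/L)>\delta$. For $b>a$ sufficiently close to $a$, we have $b\le\min\{G,Lr/2\}$ and

$$
\zeta=(b-a)\Big(r-\frac\delta a-\frac{a+b}{2L}\Big)>0 .
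$$

Thus (4) holds, and Appendix A applies with $\omega>0$ independent of $d$. By Lemma 2, the loss has $\|\nabla_xf\|\le G$.

If $\delta>\delta^*(G)$, choose $\lambda>L$ with $\max_{0\le s\le G}s(r-s/\lambda)<\delta$. With $z=0$, iteration (1) gives $\lambda\|x^K\|\le G$. The first inequality in (9) then shows $c(x^K)\le\delta$ for $K$ sufficiently large, independently of $d$. Convergence follows from Lemmas 4 and 5 as in Theorem 2. ∎

## Appendix C. Proof of Theorem 4

Let $\varphi$ be $L$-smooth with gap greater than $\delta$, and let $x^*$ maximize it. Define

$$
\varphi^-(x)=\varphi(x^*)+\langle\nabla\varphi(x^*),x-x^*\rangle-\tfrac L2\|x-x^*\|^2 .
$$

Then $\varphi^-\le\varphi$, and the two functions have the same maximum on $\mathcal X$. Let $m$ and $m^-$ be the expected values that the attack achieves on $\varphi$ and $\varphi^-$, respectively. The hypotheses give $\gamma:=m^--m>0$. Set

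$$
\varphi_0=0,\qquad\varphi_1=\varphi-m,\qquad\varphi_2=\varphi^--m,\qquad\varphi_{j+3}=\varphi_j+\gamma .
$$

Define $F$ by (2), with $P$ large enough that Lemma 1 gives the required Lipschitz constants. Consider the interiors of the three intervals in each period.

- On the first, $F(\theta,\cdot)$ is a positive multiple of $\varphi$ plus a constant. The increment $\varphi-m$ has mean zero at the attack's output.
- On the second, the increment is $\varphi^--\varphi\le0$.
- On the third, $F(\theta,\cdot)$ is a positive multiple of $\varphi^-$ plus a constant. The increment $m^--\varphi^-$ has mean zero at the attack's output.

At the endpoints, and for $\theta<0$, we have $\partial_\theta F=0$. By (3), $\mathbb E\,\partial_\theta F(\theta,\hat x)\le0$ for every $\theta$.

Put $\kappa=\gamma/(6P)$. The function $F-2\kappa\theta$ is periodic for $\theta\ge0$. For a large constant $C$, the loss $f=F-\kappa\theta+C$ therefore satisfies $f\ge\kappa|\theta|$. The added terms do not depend on $x$, so they do not affect the attack. Thus $\bar g_t\le-\kappa$ for all $t$, and

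$$
\mathbb E\min_xf(\theta^T,x)\ge\kappa\,\mathbb E\theta^T\ge\kappa^2\sum_{t<T}\eta_t .\qquad∎
$$
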